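# DC-RL: Path-by-Path Uniqueness of Reflected Langevin Dynamics in Difference-of-Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Langevin dynamics with normal reflection in a domain $D\subset\mathbb R^d$, $d\ge2$, whose boundary is locally the graph of a difference-of-convex (DC) function $g_1-g_2$. Such a boundary may have a dense set of reentrant edges. To our knowledge, pathwise uniqueness was open even for Brownian motion outside a general convex body. By treating the two convex components separately, we prove that the Skorokhod problem has exactly one solution for almost every Brownian path. This holds from every interior point and from every boundary point outside an explicit polar set. Strong existence and pathwise uniqueness follow. We also show that perturbations of size $\eta$ of the noise or of the geometry move the solution by $O(\eta\log(1/\eta))$ in probability. Applications include Brownian hard bodies of arbitrary convex shape and almost sure convergence of a projected DC Langevin algorithm.

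## 1 Introduction

The basic dynamics for sampling from a constrained Gibbs distribution $\pi\propto e^{-V}\mathbf 1_D$ is the reflected Langevin equation
$$
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t+\mathbf n(X_t)\,dL_t. \tag{1}
$$
Here $W$ is a standard Brownian motion, $\mathbf n$ is the inward normal, and $L$ increases only on $\partial D$. Weak solutions exist in Lipschitz domains. Deciding when the noise determines the solution is a long-standing problem, already for $V=0$.

In dimension $d\ge3$, pathwise uniqueness is known for two general classes of boundaries. The first consists of weakly convex graphs, which is the uniform exterior sphere condition (Lions & Sznitman, 1984; Saisho, 1987). The second consists of $C^{1,\alpha}$ graphs with $\alpha>1/2$ (Bass & Burdzy, 2008). Neither class allows a reentrant edge. Finitely many edges can be handled by stopping, because the process avoids them. The edges of a convex obstacle, however, can be dense in its boundary, and then neither theory applies on any boundary patch.

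We consider domains and potentials of the form
$$
D=\{x_d>g_1(x')-g_2(x')\}\ \text{ locally},\qquad V=f+r_1-r_2, \tag{2}
$$
where $g_1,g_2,r_1,r_2$ are convex and Lipschitz, and $f$ is Lipschitz smooth. We call the resulting version of (1) DC-RL, for DC reflected Langevin dynamics. Table 1 lists examples.

Our starting point is the DC Langevin algorithm (DC-LA) of Luu & Wang (2026), a sampler on $\mathbb R^d$. It gets past weak convexity of the potential by regularizing the two convex components separately and moving the concave part into the forcing term. We make the same passage from weakly convex to DC at the boundary. By convexity, $g_1$ cannot separate two solutions. We estimate $g_2$ on its own, at the scale of the current distance between the solutions. Its effect is then controlled by the positive measure $\Delta g_2$, evaluated along just one of the two paths.

| Domain | $g_1$ | $g_2$ | Uniform exterior sphere? |
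|---|---|---|---|
| Bounded convex | convex | $0$ | Yes |
| Bounded $C^{1,1}$ | $C^{1,1}$ | $C^{1,1}$ | Yes |
| Exterior of a convex body | $0$ | convex | No, in general |
| Epigraph of $\ell_1-\ell_2$, $d\ge3$ | $\ell_1$ | $\ell_2$ | No |
| Configurations of hard convex bodies | Appendix B.7 | Appendix B.7 | No, in general |

*Table 1. Examples of DC domains.*

**Contributions.** We settle the pathwise uniqueness problem for DC domains, in every dimension and for every Lipschitz constant, apart from a polar set of boundary starting points (Theorem 4.4). Uniqueness holds path by path, so competing solutions need not be adapted. We also prove a stability estimate that is uniform over all approximate solutions (Theorem 4.6). It yields convergence of difference-of-Moreau-envelope smoothing and of projected DC-LA.

### Related work

**Weakly convex domains.** Tanaka (1979) treated convex domains. Lions & Sznitman (1984) and Saisho (1987) extended the theory to domains with exterior spheres. The same restriction, under the name prox-regularity, underlies stochastic sweeping processes (Bernicot & Venel, 2011; Garrido et al., 2026). It also underlies the constructions of Brownian hard balls and globules (Saisho & Tanaka, 1986; Fradon, 2010). For projected Euler schemes with general diffusion coefficients, Słomiński (2001) obtained order $1/4$ in convex domains and order $1/2$ in convex polyhedra, up to logarithms.

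**Domains without exterior spheres.** These are the closest earlier results. Bass, Burdzy & Chen (2005) and Bass & Burdzy (2006) proved pathwise uniqueness in planar domains with Lipschitz constant at most one, under a side condition on $L$. The former paper also gives counterexamples in some three-dimensional Lipschitz domains. Bass & Hsu (2000) asserted pathwise uniqueness in all bounded $C^{1,\alpha}$ domains. Bass & Burdzy (2008) identified an error in that proof and established the case $\alpha>1/2$. The positive results all concern adapted solutions. The DC and $C^{1,\alpha}$ classes, for $\alpha<1$, do not contain one another.

**Techniques used here.** Path-by-path uniqueness goes back to Davie (2007). Controlling the logarithm of a distance by averaged derivatives is the method of Crippa & De Lellis (2008), and Caravenna & Crippa (2021) use bounds that involve only the reference trajectory. Those arguments rely on integrable maximal functions, which a singular curvature measure does not have. We use instead a form of the classical decomposition of a measure into polar and Kato-class parts (Fukushima et al., 1991; Albeverio & Ma, 1992). Lyapunov functions that are flat in the reflection direction come from Dupuis & Ishii (1991). Separate Moreau smoothing of DC components appears in optimization in Sun & Sun (2023).

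## 2 Preliminary

We write $B(x,s)$ for the closed ball and $x=(x',x_d)$. A horizon $T>0$ is fixed. Constants $C$ may change between lines and may depend on $D$, $V$ and $T$.

### 2.1 Convex functions and Moreau envelopes

For convex $g:\mathbb R^n\to\mathbb R$, the distributional Laplacian $\Delta g$ is a nonnegative Radon measure. We put $\partial g(A)=\bigcup_{u\in A}\partial g(u)$. The Moreau envelope is $g^\lambda(x)=\min_y\{g(y)+|x-y|^2/(2\lambda)\}$, and its minimizer is $\operatorname{Prox}_{\lambda g}(x)$. The following facts are standard (Bauschke & Combettes, 2017).

**Lemma 2.1.** *If $g$ is convex and $G$-Lipschitz, so is $g^\lambda$. Moreover, $\nabla g^\lambda$ is $1/\lambda$-Lipschitz, and*
$$
0\le g-g^\lambda\le G^2\lambda/2,\qquad \nabla g^\lambda(x)\in\partial g(B(x,G\lambda)).
$$

### 2.2 Potentials

For a nonnegative Radon measure $m$ on $\mathbb R^d$, define
$$
Um(x)=\int_0^1 m(B(x,s))\,s^{1-d}\,ds .
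$$
If $m$ has compact support, then $Um(x)$ is finite exactly when the Newtonian potential of $m$ at $x$ is finite (the logarithmic potential if $d=2$). Hence $\{Um=\infty\}$ is polar: it has zero capacity, and so Hausdorff dimension at most $d-2$ (Armitage & Gardiner, 2001, Chapter 5).

### 2.3 Reflected Brownian motion in Lipschitz domains

The next lemma collects known results.

**Lemma 2.2.** *Let $D$ be a connected, uniformly Lipschitz open set. There is a conservative diffusion $(X,\mathbb P_x)_{x\in\overline D}$, associated with the form $\int_D|\nabla u|^2$ on $H^1(D)$, with the following properties for every $x\in\overline D$.*

1. *$X_t=x+\sqrt2W^0_t+K_t$, where $W^0$ is a Brownian motion and $K_t=\int_0^t\mathbf n(X_s)\,dL_s$. The continuous additive functional $L$ is carried by $\partial D$ and does not charge sets of zero surface measure.*
2. *$\mathbb P_x(X_t\in dy)\le C_0\,q_t(y-x)\,dy$ for $0<t\le 2T$. Here $q_t$ is the density of $\mathcal N(0,c_0tI)$, and $c_0,C_0$ depend only on $D$ and $T$.*
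3. *A given compact set of zero capacity is almost surely not visited at positive times.*

The construction, property 1 and absolute continuity of the transition probabilities are due to Bass & Hsu (1990, 1991) for bounded $D$. For general $D$, see Fukushima & Tomisaki (1996) and Matsuura (2019).

Since $D$ is a Sobolev extension domain, property 2 for almost every $x$ follows from Davies (1989, Theorem 3.2.9). For arbitrary $x$ and $0\le\psi\in C_c(\mathbb R^d)$, absolute continuity gives $\mathbb E_x\psi(X_{s+t})\le C_0\mathbb E_x(q_t*\psi)(X_s)$, and we let $s\downarrow0$.

For property 3, restricting test functions to $D$ shows that the set has zero capacity for the form. It is therefore avoided from almost every point (Fukushima et al., 2011, Theorem 4.2.1). By property 2, it is avoided after any positive time from every point.

## 3 Reflected Langevin dynamics with DC boundaries

**Assumption 1 (DC domain).** $D\subset\mathbb R^d$, $d\ge2$, is open and connected. There are $R\in(0,1]$ and $M\ge1$ with the following property. For every $z\in\partial D$, there are orthonormal coordinates and convex $M$-Lipschitz functions $g_1,g_2:\mathbb R^{d-1}\to\mathbb R$ such that, for $|x-z|<R$,
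$$
x\in D\iff x_d>\varphi(x'),\qquad \varphi=g_1-g_2 .
$$

For bounded $D$, uniformity of $R$ and $M$ follows from compactness.

**Assumption 2 (DC potential).** $\nabla f$ is $L_f$-Lipschitz, and $r_1,r_2:\mathbb R^d\to\mathbb R$ are convex and $G$-Lipschitz.

Fix an *atlas*: a family of these charts whose centers $z$ form a locally finite set and whose balls $B(z,R/4)$ cover $\partial D$. If $D$ is a global epigraph, we use the same coordinates and the same $g_1,g_2$ in all charts.

**Solutions.** For $y\in\partial D$, let $N(y)$ be the set of unit vectors in the inward Clarke normal cone of $\overline D$. It is nonempty and contains the classical normal when that exists. It also contains $(y-u)/|y-u|$ whenever $y$ is a nearest point of $\overline D$ to some $u\notin\overline D$. In any chart containing $y$, each $\nu\in N(y)$ has the form
$$
\nu=\frac{(p_2-p_1,\,1)}{|(p_2-p_1,\,1)|} \tag{3}
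$$
with $p_j\in\partial g_j(y')$. This follows from the sum rule and the description of normals to epigraphs (Clarke, 1983, Sections 2.3–2.4).

Fix $x_0\in\overline D$ and an *input* $w\in C([0,T];\mathbb R^d)$ with $w_0=0$. A path $X:[0,T']\to\overline D$, with $T'\le T$, is a *solution* if
$$
X_t=x_0+\int_0^tb_s\,ds+w_t+K_t, \tag{DC-RL}
$$
where:

- $b$ is integrable, and $b_t\in-\nabla f(X_t)-\partial r_1(X_t)+\partial r_2(X_t)$ for a.e. $t$;
- $K$ is continuous and of bounded variation, with $K_0=0$;
- $dK=\nu\,d|K|$, with $X_t\in\partial D$ and $\nu_t\in N(X_t)$ for $|K|$-a.e. $t$.

"Almost every input" refers to the law of $\sqrt2W$.

**Remark 3.1.** Uniqueness fails for some inputs, even from interior points. Take $D=\{x_2>-|x_1|\}$, $V=0$, $x_0=(0,1)$ and $w_t=(0,-t)$. After time $1$, both paths $X_t=\frac{t-1}2(\pm1,-1)$ are solutions, with $K_t=\frac{t-1}2(\pm1,1)$.

**Approximate solutions.** By Lemma 2.1, the gradient of a difference of Moreau envelopes is a difference of subgradients taken at two different nearby points. We define approximate solutions so as to allow this.

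Let $0\le\eta<R/4$ and $\operatorname{dist}(y,\partial D)\le\eta$. Let $N^\eta(y)$ consist of the unit vectors that, in every chart of the atlas with $y\in B(z,R/2)$, have the form (3) with $p_j\in\partial g_j(B(y',\eta))$. Then $N(u)\subset N^\eta(y)$ for all $u\in\partial D\cap B(y,\eta)$.

A Borel path $\tilde X:[0,T']\to\mathbb R^d$ is an *$\eta$-solution* if there are an integrable $\tilde b$ and a continuous $\tilde K$ of bounded variation, with $\tilde K_0=0$ and $d\tilde K=\tilde\nu\,d|\tilde K|$, such that:

- $|\tilde X_t-x_0-\int_0^t\tilde b_s\,ds-w_t-\tilde K_t|\le\eta$ and $\operatorname{dist}(\tilde X_t,\overline D)\le\eta$ for all $t$;
- for a.e. $t$, $\tilde b_t\in-\nabla f(u_0)-\partial r_1(u_1)+\partial r_2(u_2)$ for some $u_0,u_1,u_2\in B(\tilde X_t,\eta)$;
- $\operatorname{dist}(\tilde X_t,\partial D)\le\eta$ and $\tilde\nu_t\in N^\eta(\tilde X_t)$ for $|\tilde K|$-a.e. $t$.

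Every solution is a $0$-solution, and the class of $\eta$-solutions increases with $\eta$.

**Curvature measures.** In each chart, push $\Delta g_j$ forward by $u\mapsto(u,\varphi(u))$ and restrict it to $\{|x-z|<R\}$. Summing over the atlas gives Radon measures $\mu_1,\mu_2$ on $\partial D$. We also set
$$
\mu_0=\mathrm{Leb}+\Delta r_1+\Delta r_2,\qquad \mu=\mu_0+\mu_1+\mu_2 .
$$
Testing against a cutoff function gives $\Delta r_j(B(x,s))\le CGs^{d-1}$, so $U\mu_0$ is finite everywhere. Consequently,
$$
E_2=\{U\mu_2=\infty\}\ \subset\ E=\{U\mu=\infty\}
$$
are polar subsets of $\partial D$.

**Remark 3.2.** If every $g_2$ is $C^{1,1}$, which is the weakly convex case, then $E_2$ is empty. In general $E_2$ can be dense in $\partial D$. An example is $g_2(u)=\sum_j2^{-j}(|u_1-t_j|-|t_j|)$ with $(t_j)$ dense in $\mathbb R$.

**A reference solution.** Let $b(x)$ be a Borel selection of $-\nabla f(x)-\partial r_1(x)+\partial r_2(x)$. It has linear growth. For the process of Lemma 2.2, define
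$$
\frac{d\mathbb Q}{d\mathbb P_{x_0}}=\exp\Big(\frac1{\sqrt2}\int_0^T\langle b(X_t),dW^0_t\rangle-\frac14\int_0^T|b(X_t)|^2dt\Big).
$$
Jensen's inequality and the Gaussian bound give Novikov's condition on all sufficiently short subintervals of $[0,T]$. Hence $\mathbb Q$ is a probability measure equivalent to $\mathbb P_{x_0}$ (Karatzas & Shreve, 1991, Corollary 3.5.14). Under $\mathbb Q$, the process $W_t=W^0_t-2^{-1/2}\int_0^t b(X_s)\,ds$ is a Brownian motion on $[0,T]$, and $X$ solves (DC-RL) with input $\sqrt2W$.

## 4 Analysis of DC-RL

We treat exact solutions in Section 4.1 and approximate solutions in Section 4.2. Put $a=80(1+2M)$. Fix a dyadic number, meaning an integer power of two, $\rho_*\le\min\{R/(4a),\sqrt T\}$. For $\rho\le\rho_*$, write
$$
\theta_\rho[m](x)=\rho^{2-d}\,m(B(x,a\rho)).
$$

### 4.1 Exact solutions

The first lemma, proved in Appendix B.1, replaces the exterior sphere condition. Only the concave component enters its last inequality.

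**Lemma 4.1.** *Suppose Assumption 1 holds. Let $0<\rho\le\rho_*$, $0\le\eta\le\rho$ and $\operatorname{dist}(x,\partial D)\le4\rho$. Let $\mathcal N$ be the union of the sets $N^\eta(y)$ over $y\in B(x,8\rho)$ with $\operatorname{dist}(y,\partial D)\le\eta$.*

1. *There is a unit vector $e$ with $\langle\nu,e\rangle\ge(1+4M^2)^{-1/2}$ for all $\nu\in\mathcal N$.*
2. *$\operatorname{diam}\mathcal N\le C\theta_\rho[\mu_1+\mu_2](x)$.*
3. *For $y$ as above, $\nu\in N^\eta(y)$, and $\tilde y\in B(x,8\rho)$ with $\operatorname{dist}(\tilde y,\overline D)\le\eta$,*
$$
\langle\nu,y-\tilde y\rangle\le C\eta+C\rho\,\theta_\rho[\mu_2](x).
$$

Given a solution $X$ on $[0,T]$ with reflection term $K$, define its *skeleton at scale $\rho$* by $\sigma_0=0$ and
$$
\sigma_{i+1}=(\sigma_i+\rho^2)\wedge\inf\{t>\sigma_i:\ |X_t-X_{\sigma_i}|\vee|K_t-K_{\sigma_i}|\ge\rho\}.
$$
By continuity, finitely many $\sigma_i$ lie in $[0,T]$. For intervals $I\subset[0,T]$, set
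$$
S_\rho[m](I)=\sum_{\sigma_i\in I}\theta_\rho[m](X_{\sigma_i}),\qquad
\omega_\rho^\delta[m]=\sup_{|I|\le\delta}S_\rho[m](I).
$$
These quantities depend only on $(X,K)$.

For an $\eta$-solution $\tilde X$ with the same $x_0$ and the same input, let
$$
Z_t=K_t-\tilde K_t+\int_0^t(b_s-\tilde b_s)\,ds .
$$
Then $Z$ is continuous and of bounded variation, $Z_0=0$, and $|X-\tilde X-Z|\le\eta$. We call $[s,t]$ a *$\rho$-doubling interval* if $|Z_s|=\rho/2$, $|Z_t|=\rho$, and $|Z|\le\rho$ on $[s,t]$.

The next lemma, proved in Appendix B.2, shows that every doubling requires a fixed amount of curvature along $X$.

**Lemma 4.2.** *Under Assumptions 1 and 2, there is $c_1>0$ with the following property. If $\eta=0$, $\rho\le\rho_*$, and $[s,t]$ is a $\rho$-doubling interval, then*
$$
\omega_\rho^{\,t-s+\rho^2}[\mu_0+\mu_2]\ge c_1 .
$$

The reference solution is unlikely to collect that much curvature in a short time, however singular the measure is. The proof is in Appendix B.3.

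**Lemma 4.3.** *Under Assumptions 1 and 2, let $m$ be a nonnegative Radon measure with $Um(x_0)<\infty$. Then, for every $\varepsilon>0$,*
$$
\lim_{\delta\downarrow0}\ \limsup_{\rho\downarrow0}\ \mathbb Q\big(\omega_\rho^\delta[m]\ge\varepsilon\big)=0 .
$$

Two solutions that separate must double their distance at every small dyadic scale, over time intervals whose lengths tend to zero. This leads to our main result, proved in Appendix B.4.

**Theorem 4.4.** *Under Assumptions 1 and 2, let $x_0\in\overline D\setminus E_2$. In particular, $x_0$ may be any point of $D$. For almost every input, (DC-RL) has exactly one solution $X$ on $[0,T]$, and every solution on a shorter interval is a restriction of $X$. The process $X$ is adapted to the augmented filtration of $W$. Consequently, strong existence and pathwise uniqueness hold.*

### 4.2 Approximate solutions

Let $n_*\ge1$ be the number of skeleton times in $[0,T]$ at scale $\rho_*$. For dyadic $\rho\le\rho_*$, define
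$$
\Lambda_\rho=n_*+\sum_{\rho'\text{ dyadic},\ \rho\le\rho'\le\rho_*}S_{\rho'}[\mu]([0,T]).
$$
This quantity bounds the total turning of the normal over the boundary visits of $X$, observed at scale $\rho$. The following lemma is proved in Appendix B.5.

**Lemma 4.5.** *Under Assumptions 1 and 2, there is $c_2\in(0,1]$ such that the following hold.*

1. *If $\rho\in[\eta,\rho_*]$ is dyadic and $[s,t]$ is a $\rho$-doubling interval for an $\eta$-solution, then*
$$
\omega_\rho^{\,t-s+\rho^2}[\mu]+\frac\eta\rho\,\Lambda_\rho\ge c_2 .
$$
2. *If $x_0\notin E$, the variables $\Lambda_\rho/\log(1/\rho)$ are tight under $\mathbb Q$.*

Let $\mathcal R_\eta(w)$ be the supremum of $\sup_{t\le T'}|\tilde X_t-X_t|$ over all $T'\le T$ and all $\eta$-solutions $\tilde X$ on $[0,T']$. The next theorem is proved in Appendix B.6.

**Theorem 4.6.** *Under Assumptions 1 and 2, let $x_0\in\overline D\setminus E$. Then $\mathcal R_\eta\to0$ almost surely as $\eta\downarrow0$. Moreover, for every $\varepsilon>0$ there are $C_\varepsilon,\eta_\varepsilon>0$ such that, for each $\eta\in(0,\eta_\varepsilon]$,*
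$$
\mathcal R_\eta\le C_\varepsilon\,\eta\log(1/\eta)
$$
*outside an event of probability at most $\varepsilon$.*

The constants also depend on $x_0$. We abbreviate bounds of this kind by $O_{\mathbb P}$.

A solution for any input within uniform distance $\eta$ of $w$ is an $\eta$-solution for $w$. So the theorem applies to all solutions for all nearby inputs, including inputs for which uniqueness fails.

## 5 Applications

### 5.1 Convex obstacles and hard convex bodies

Let $A_1,\dots,A_n\subset\mathbb R^{d_0}$, with $n,d_0\ge2$, be compact convex sets containing $0$ in their interiors. Their configuration space under translations is
$$
D_{\rm hard}=\{(x_1,\dots,x_n):\ (x_i+A_i)\cap(x_j+A_j)=\emptyset\ \text{ for } i\ne j\}.
$$

**Corollary 5.1.** *The set $D_{\rm hard}$ satisfies Assumption 1, and so does the exterior of any convex body in $\mathbb R^d$, $d\ge2$. Under Assumption 2, Theorems 4.4 and 4.6 therefore apply from every point of these domains.*

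The proof is in Appendix B.7. For initially disjoint particles, this extends the strong well-posedness theorem of Saisho & Tanaka (1986) from balls to arbitrary convex shapes.

### 5.2 Difference of Moreau envelopes

Suppose $D$ is the global epigraph of $g_1-g_2$. Define
$$
D_\lambda=\{x_d>g_1^\lambda(x')-g_2^\lambda(x')\},\qquad V_\lambda=f+r_1^\lambda-r_2^\lambda .
$$
These are $C^{1,1}$ and satisfy Assumptions 1 and 2. For $x_0\in D$ and small $\lambda$, let $X^\lambda$ be the corresponding solution driven by the same Brownian motion as $X$.

**Corollary 5.2.** *As $\lambda\downarrow0$, $\ \sup_{t\le T}|X^\lambda_t-X_t|=O_{\mathbb P}(\lambda\log(1/\lambda))$. The error tends to zero almost surely along every sequence $\lambda\to0$.*

### 5.3 Projected DC-LA

We follow each DC-LA step of Luu & Wang (2026) by a projection:
$$
\begin{aligned}
y_{k+1}&=\operatorname{Prox}_{\gamma r_1^\lambda}\big(x_k-\gamma\nabla f(x_k)+\gamma\nabla r_2^\lambda(x_k)+\sqrt2(W_{(k+1)\gamma}-W_{k\gamma})\big),\\
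x_{k+1}&\in\operatorname{Proj}_{\mathcal C_k}(y_{k+1}).
\end{aligned}
$$
In a general DC domain we take $\mathcal C_k=\overline D$, and any nearest point may be selected. In a global epigraph we may instead linearize the concave component, as in the convex–concave procedure (Lipp & Boyd, 2016):
$$
\mathcal C_k=\{u:\ u_d\ge g_1(u')-g_2(x_k')-\langle p_k,u'-x_k'\rangle\},\qquad p_k\in\partial g_2(x_k').
$$
With this choice every subproblem is convex.

**Corollary 5.3.** *Under Assumptions 1 and 2, let $x_0\in\overline D\setminus E$. For either choice of $\mathcal C_k$,*
$$
\max_{k\gamma\le T}|x_k-X_{k\gamma}|=O_{\mathbb P}\big(\gamma^{1/2}\log^{3/2}(1/\gamma)+\lambda\log(1/\lambda)\big).
$$
*The error tends to zero almost surely as $(\gamma,\lambda)\to(0,0)$. No relation between $\gamma$ and $\lambda$ is required.*

Corollaries 5.2 and 5.3 are proved in Appendix B.8. The exponent $1/2$ cannot be improved even in a half-space (Asmussen et al., 1995).

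## 6 Conclusion

Treating the two convex components separately gives path-by-path uniqueness and stability for normal reflection in every DC domain. The results do not cover general Lipschitz boundaries, and we do not decide uniqueness from boundary points in the polar set $E_2$. The rates hold in probability on a finite horizon. Their constants are not explicit, because the proof of Lemma 4.3 uses Egorov's theorem.

## References

- Albeverio, S. and Ma, Z.-M. Additive functionals, nowhere Radon and Kato class smooth measures associated with Dirichlet forms. *Osaka J. Math.* 29, 1992.
- Armitage, D. H. and Gardiner, S. J. *Classical Potential Theory*. Springer, 2001.
- Asmussen, S., Glynn, P. and Pitman, J. Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* 5, 1995.
- Bass, R. F. and Burdzy, K. Pathwise uniqueness for reflecting Brownian motion in certain planar Lipschitz domains. *Electron. Commun. Probab.* 11, 2006.
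- Bass, R. F. and Burdzy, K. On pathwise uniqueness for reflecting Brownian motion in $C^{1+\gamma}$ domains. *Ann. Probab.* 36, 2008.
- Bass, R. F., Burdzy, K. and Chen, Z.-Q. Uniqueness for reflecting Brownian motion in lip domains. *Ann. Inst. H. Poincaré Probab. Statist.* 41, 2005.
- Bass, R. F. and Hsu, P. The semimartingale structure of reflecting Brownian motion. *Proc. Amer. Math. Soc.* 108, 1990.
- Bass, R. F. and Hsu, P. Some potential theory for reflecting Brownian motion in Hölder and Lipschitz domains. *Ann. Probab.* 19, 1991.
- Bass, R. F. and Hsu, E. P. Pathwise uniqueness for reflecting Brownian motion in Euclidean domains. *Probab. Theory Related Fields* 117, 2000.
- Bauschke, H. H. and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- Bernicot, F. and Venel, J. Stochastic perturbation of sweeping process and a convergence result for an associated numerical scheme. *J. Differential Equations* 251, 2011.
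- Caravenna, L. and Crippa, G. A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation. *Comm. Partial Differential Equations* 46, 2021.
- Clarke, F. H. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- Crippa, G. and De Lellis, C. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 2008.
- Davie, A. M. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, 2007.
- Davies, E. B. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.
- Dupuis, P. and Ishii, H. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* 35, 1991.
- Fradon, M. Brownian dynamics of globules. *Electron. J. Probab.* 15, 2010.
- Fukushima, M., Oshima, Y. and Takeda, M. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.
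- Fukushima, M., Sato, K. and Taniguchi, S. On the closable parts of pre-Dirichlet forms and the fine supports of underlying measures. *Osaka J. Math.* 28, 1991.
- Fukushima, M. and Tomisaki, M. Construction and decomposition of reflecting diffusions on Lipschitz domains with Hölder cusps. *Probab. Theory Related Fields* 106, 1996.
- Garrido, J. G., Kazi-Tani, N. and Vilches, E. Stochastic perturbation of sweeping processes driven by continuous uniformly prox-regular moving sets. arXiv:2601.11445, 2026.
- Karatzas, I. and Shreve, S. E. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
- Lions, P.-L. and Sznitman, A.-S. Stochastic differential equations with reflecting boundary conditions. *Comm. Pure Appl. Math.* 37, 1984.
- Lipp, T. and Boyd, S. Variations and extension of the convex–concave procedure. *Optim. Eng.* 17, 2016.
- Luu, H. P. H. and Wang, Z. DC-LA: Difference-of-convex Langevin algorithm. *ICML*, 2026. arXiv:2601.22932.
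- Matsuura, K. Transition densities of reflecting Brownian motions on Lipschitz domains. arXiv:1901.00189, 2019.
- Saisho, Y. Stochastic differential equations for multi-dimensional domain with reflecting boundary. *Probab. Theory Related Fields* 74, 1987.
- Saisho, Y. and Tanaka, H. Stochastic differential equations for mutually reflecting Brownian balls. *Osaka J. Math.* 23, 1986.
- Słomiński, L. Euler's approximations of solutions of SDEs with reflecting boundary. *Stochastic Process. Appl.* 94, 2001.
- Sun, K. and Sun, X. A. Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. *INFORMS J. Optim.* 5, 2023.
- Tanaka, H. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9, 1979.

## A Lemmas

The first lemma is a standard type of convexity estimate. We include its proof.

**Lemma A.1.** *For convex $g:\mathbb R^n\to\mathbb R$, $n\ge1$,*
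$$
\operatorname{diam}\partial g(B(u,s))\le C_n\,s^{1-n}\,\Delta g(B(u,8s)).
$$

*Proof.* Translate and subtract a supporting affine function, so that $u=0$ and $g\ge g(0)=0$. Let $\bar g(t)$ be the mean of $g$ on the sphere of radius $t$. By convexity, $\bar g$ is nondecreasing and $\bar g(2t)\ge2\bar g(t)$.

For smooth functions, $\bar g'(t)=\Delta g(B(0,t))/(|\mathbb S^{n-1}|t^{n-1})$. Apply this to mollifications of $g$, integrate over $[4s,8s]$, and pass to the limit. This gives
$$
\bar g(4s)\le\bar g(8s)-\bar g(4s)\le C_ns^{2-n}\Delta g(B(0,8s)).
$$
For $|y|\le2s$, Jensen's inequality bounds $g(y)$ by the mean of $g$ on $B(y,2s)$. Since $g\ge0$, this mean is at most $2^n\bar g(4s)$. Finally, if $|y|\le s$ and $0\ne p\in\partial g(y)$, then
$$
s|p|\le g(y+sp/|p|)-g(y)\le2^n\bar g(4s).\qquad\square
$$

Write $H_\delta m=\int_0^\delta q_t*m\,dt$. The kernel $\int_0^\delta q_t(x)\,dt$ is bounded away from the origin. Near the origin it is comparable to $|x|^{2-d}$, or to $\log(1/|x|)$ if $d=2$. So, for compactly supported $m$ and any $\delta>0$,
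$$
H_\delta m(x)<\infty\iff Um(x)<\infty. \tag{4}
$$

**Lemma A.2.** *For $x\in\overline D$, $\rho\le\rho_*$ and $\rho^2\le\delta\le T$,*
$$
\mathbb E_x\,S_\rho[m]([0,\delta])\le C\,H_{3\delta}m(x).
$$

*Proof.* By the Gaussian bound, there is $c\in(0,1)$ such that $\mathbb P_x(|X_t-x|\ge\rho/4)\le1/8$ for all $x$, all $\rho\le\rho_*$ and all $t\le c\rho^2$. We choose $c$ so small that, in addition, $\sup_{t\le c\rho^2}\sqrt2|W^0_t|<\rho/2$ with probability at least $3/4$.

Let $\tau$ be the first time that $|X_t-x|=\rho/2$. If $\tau\le c\rho^2$, then $X_{c\rho^2}$ is at distance at least $\rho/4$ from $x$ or from $X_\tau$. The strong Markov property gives $\mathbb P_x(\tau\le c\rho^2)\le1/4$. Since $K=X-x-\sqrt2W^0$, we obtain $\mathbb P_x(\sigma_1\ge c\rho^2)\ge1/2$.

As $K$ is an additive functional, it follows that $\mathbb E_x[\sigma_{i+1}-\sigma_i\mid\mathcal F_{\sigma_i}]\ge c\rho^2/2$. On $[\sigma_i,\sigma_{i+1}]$ we have $B(X_{\sigma_i},a\rho)\subset B(X_t,(a+1)\rho)$. Therefore
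$$
\mathbb E_xS_\rho[m]([0,\delta])\le C\rho^{-d}\,\mathbb E_x\int_0^{2\delta}m\big(B(X_t,(a+1)\rho)\big)\,dt .
$$
Now $\rho^{-d}\mathbf 1_{B(0,(a+1)\rho)}\le Cq_{\rho^2}$. Using the Gaussian bound again, the right side is at most
$$
C\int_0^{2\delta}(q_{t+\rho^2}*m)(x)\,dt\le CH_{3\delta}m(x).\qquad\square
$$

## B Proofs

### B.1 Proof of Lemma 4.1

Let $\xi$ be a nearest boundary point to $x$, and choose a chart with $\xi\in B(z,R/4)$. Then $B(x,8\rho)\subset B(z,R/2)$. Hence every $\nu\in\mathcal N$ has the form (3) in this chart, with $p_j\in\partial g_j(B(x',9\rho))$. Part 1 follows with $e=e_d$.

If $|u-x'|\le72\rho$, then $(u,\varphi(u))$ lies within $76(1+2M)\rho$ of $\xi$. It therefore lies in the chart and in $B(x,a\rho)$. Lemma A.1 with $n=d-1$ gives
$$
\operatorname{diam}\partial g_j(B(x',9\rho))\le C\theta_\rho[\mu_j](x). \tag{5}
$$
The map $p\mapsto(p,1)/|(p,1)|$ is $1$-Lipschitz, so part 2 follows.

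For part 3, the function $u\mapsto u_d-\varphi(u')$ is $(1+2M)$-Lipschitz. The hypotheses thus imply $y_d-\tilde y_d\le\varphi(y')-\varphi(\tilde y')+C\eta$. Let $p_j\in\partial g_j(u_j)$, with $|u_j-y'|\le\eta$, represent $\nu$ in (3). Then
$$
\langle(p_2-p_1,1),\,y-\tilde y\rangle\le C\eta-\beta_1+\beta_2,
$$
where
$$
\beta_j=g_j(\tilde y')-g_j(y')-\langle p_j,\tilde y'-y'\rangle .
$$
The subgradient inequality at $u_1$ gives $\beta_1\ge-2M\eta$. For $\tilde p\in\partial g_2(\tilde y')$, the subgradient inequality at $\tilde y'$ and (5) give
$$
\beta_2\le\langle\tilde p-p_2,\tilde y'-y'\rangle\le C\rho\,\theta_\rho[\mu_2](x).
$$
The resulting upper bound is nonnegative and $|(p_2-p_1,1)|\ge1$, so part 3 follows. $\square$

### B.2 Proof of Lemma 4.2

We first derive estimates for any $\eta\le\rho$, since Appendix B.5 uses them too. Let $[s,t]$ be a $\rho$-doubling interval. Call the nonempty intervals $J_i=[\sigma_i,\sigma_{i+1}]\cap[s,t]$ *steps*. Their skeleton times lie in $I=[s-\rho^2,t]\cap[0,T]$. Write $\theta_i[m]=\theta_\rho[m](X_{\sigma_i})$.

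On $J_i$ we have $X\in B(X_{\sigma_i},\rho)$ and $\tilde X\in B(X_{\sigma_i},3\rho)$.

*Drift.* All gradients and subgradients in $b$ and $\tilde b$ are evaluated in $B(X_{\sigma_i},4\rho)$. The two gradients of $f$ differ by at most $C\rho$, which is a constant multiple of $\theta_i[\mathrm{Leb}]/\rho$. By Lemma A.1 with $n=d$, the two subgradients of $r_j$ differ by at most $C\theta_i[\Delta r_j]/\rho$. They also differ by at most $2G$. Since $|J_i|\le\rho^2$,
$$
\int_{J_i}|b-\tilde b|\le C\min\{\rho\,\theta_i[\mu_0],\ \rho^2\}. \tag{6}
$$

*Reflection.* Call $i$ a *boundary index* if $\operatorname{dist}(X_{\sigma_i},\partial D)\le4\rho$. For any other index, $K$ and $\tilde K$ are constant on $J_i$.

For a boundary index, the increments of $K$ and $Z$ over $J_i$ have norm at most $2\rho$. By (6) and the definition of $Z$, the increment of $\tilde K$ has norm at most $C\rho$. Lemma 4.1(1) bounds the total variation of each reflection term by a constant times the norm of its increment. Hence
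$$
|K|(J_i)+|\tilde K|(J_i)\le C\rho. \tag{7}
$$

*The case $\eta=0$.* Now $Z=X-\tilde X$, and
$$
d|Z|^2=2\langle Z,\nu\rangle\,d|K|+2\langle-Z,\tilde\nu\rangle\,d|\tilde K|+2\langle Z,b-\tilde b\rangle\,du .
$$
For a boundary index, Lemma 4.1(3) bounds both $\langle Z,\nu\rangle$ and $\langle-Z,\tilde\nu\rangle$ by $C\rho\,\theta_i[\mu_2]$, almost everywhere for the respective measures. Using (6) and (7) and summing over the steps,
$$
\tfrac34\rho^2=|Z_t|^2-|Z_s|^2\le C\rho^2\,S_\rho[\mu_0+\mu_2](I).\qquad\square
$$

### B.3 Proof of Lemma 4.3

Since $\mathbb Q\ll\mathbb P_{x_0}$, it suffices to work under $\mathbb P_{x_0}$. The path $X([0,T])$ is bounded. Restricting $m$ to a large ball therefore leaves all the sums unchanged, outside an event of arbitrarily small probability. So we may assume that $m$ has compact support.

*Decomposition of $m$.* By (4), the measure
$$
\hat m(dy)=\Big(\int_0^{3T}q_t(x_0-y)\,dt\Big)m(dy)
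$$
is finite. On the set $F=\{Um<\infty\}$, we have $H_\delta m\downarrow0$ pointwise as $\delta\downarrow0$.

Fix $\varepsilon'>0$. By Egorov's theorem and inner regularity, there are compact sets $F_1\subset F$ and $F_2\subset F^c$ such that $H_\delta m\to0$ uniformly on $F_1$ and $\hat m((F_1\cup F_2)^c)\le\varepsilon'$. Let $m_1,m_2,m_3$ be the restrictions of $m$ to $F_1$, $F_2$ and $(F_1\cup F_2)^c$.

*The part $m_1$.* We may assume $F_1\neq\emptyset$. Given $x\in\mathbb R^d$, let $x^*$ be a nearest point of $F_1$. For $y\in F_1$ we have $|x^*-y|\le2|x-y|$, so $q_t(x-y)\le2^dq_{4t}(x^*-y)$. Hence
$$
\chi(\delta):=\sup_xH_{3\delta}m_1(x)\le2^d\sup_{F_1}H_{12\delta}m\longrightarrow0\qquad(\delta\downarrow0).
$$
With $\theta_i=\theta_\rho[m_1](X_{\sigma_i})$, expanding the square gives
$$
(\omega_\rho^\delta[m_1])^2\le2\sum_{i:\,\sigma_i\le T}\theta_i\sum_{j\ge i:\ \sigma_j\le\sigma_i+\delta}\theta_j .
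$$
Let $\rho^2\le\delta\le T$. By the strong Markov property and Lemma A.2, the inner sum has conditional expectation at most $C\chi(\delta)$ given $\mathcal F_{\sigma_i}$. Applying Lemma A.2 to the outer sum yields
$$
\mathbb E_{x_0}(\omega_\rho^\delta[m_1])^2\le C\chi(\delta)\,H_{3T}m(x_0).
$$

*The part $m_2$.* The compact set $F_2$ has zero capacity and does not contain $x_0$. By Lemma 2.2(3), the compact set $X([0,T])$ is almost surely at positive distance from it. So, almost surely, $S_\rho[m_2]([0,T])=0$ for all small $\rho$.

*The part $m_3$.* Lemma A.2 gives $\mathbb E_{x_0}S_\rho[m_3]([0,T])\le CH_{3T}m_3(x_0)\le C\varepsilon'$.

Since $\omega_\rho^\delta$ is subadditive in the measure, Markov's inequality gives
$$
\limsup_{\rho\downarrow0}\mathbb P_{x_0}(\omega_\rho^\delta[m]\ge\varepsilon)\le C\varepsilon^{-2}\chi(\delta)H_{3T}m(x_0)+C\varepsilon'/\varepsilon .
$$
Let $\delta\downarrow0$ and then $\varepsilon'\downarrow0$. $\square$

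### B.4 Proof of Theorem 4.4

*Uniqueness.* Put $m=\mu_0+\mu_2$, so that $Um(x_0)<\infty$. Let $A_\delta$ be the event that $\omega_\rho^\delta[m]\ge c_1$ for all sufficiently small dyadic $\rho$. By Fatou's lemma and Lemma 4.3,
$$
\mathbb Q(A_\delta)\le\limsup_{\rho\downarrow0}\mathbb Q(\omega_\rho^\delta[m]\ge c_1)\longrightarrow0\qquad(\delta\downarrow0).
$$
Hence $A=\bigcap_nA_{1/n}$ is null. Let $\Omega_0$ be a measurable event of full probability, disjoint from $A$, on which the reference process solves (DC-RL).

Fix a sample point in $\Omega_0$. Suppose that a solution $\tilde X$ on some interval $[0,T']$, with the same input, differs from $X$. For all small dyadic $\rho$, the time
$$
t_\rho=\inf\{t:|X_t-\tilde X_t|=\rho\}
$$
is well defined, and $[t_{\rho/2},t_\rho]$ is a $\rho$-doubling interval. These times decrease to a limit as $\rho\downarrow0$, so $t_\rho-t_{\rho/2}+\rho^2\to0$. By Lemma 4.2, the sample point belongs to every $A_\delta$. This is a contradiction.

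*Measurability and adaptedness.* Realize the reference process on the Polish space of continuous paths. By Lusin's theorem, there are compact sets $\Omega_n\subset\Omega_0$, whose union has full probability, on which $(W,X)|_{[0,T]}$ is continuous.

For $t\le T$, the image of $\bigcup_n\Omega_n$ under $(\sqrt2W,X)|_{[0,t]}$ is $\sigma$-compact. By uniqueness on $[0,t]$, it is the graph of a function of the input. The domain of this function is $\sigma$-compact and has full measure under the law of $\sqrt2W|_{[0,t]}$. The function is Borel, because preimages of closed sets are projections of $\sigma$-compact sets.

Taking $t=T$ gives a Borel set of inputs of full measure on which existence and uniqueness hold. Taking general $t$ shows that $X|_{[0,t]}$ is almost surely a Borel function of $W|_{[0,t]}$. $\square$

### B.5 Proof of Lemma 4.5

We use the notation of Appendix B.2, with $\theta_i=\theta_i[\mu]$.

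*Turning of the normal.* At each dyadic scale, and for each boundary index $i$ with $\sigma_i\le T$, choose a nearest boundary point $\xi_i$ to $X_{\sigma_i}$ and a vector $n_i\in N(\xi_i)$. Let $\mathrm{Var}_\rho$ be the sum of $|n_{i'}-n_i|$ over consecutive boundary indices $i<i'$ at scale $\rho$.

Let $\rho<\rho_*$, and mark objects at scale $2\rho$ with a hat. Given a boundary index $i$, define $j=j(i)$ by $\hat\sigma_j\le\sigma_i<\hat\sigma_{j+1}$. Then $|X_{\hat\sigma_j}-X_{\sigma_i}|\le2\rho$ and $\operatorname{dist}(X_{\hat\sigma_j},\partial D)\le6\rho$. So $j$ is a boundary index at scale $2\rho$, and $\hat\xi_j\in B(X_{\sigma_i},8\rho)$.

Lemma 4.1(2) gives $|n_i-\hat n_{j(i)}|\le C\theta_i$. Since $j(i)$ is nondecreasing in $i$, the triangle inequality yields
$$
\mathrm{Var}_\rho\le\mathrm{Var}_{2\rho}+C\,S_\rho[\mu]([0,T]).
$$
Also $\mathrm{Var}_{\rho_*}\le2n_*$. Iterating,
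$$
1+\mathrm{Var}_\rho\le C\Lambda_\rho. \tag{8}
$$

*A flattened distance.* Recall that $|X-\tilde X-Z|\le\eta$. By Lemma 4.1(3), there is $\ell=C\eta$ such that, on every step with a boundary index,
$$
\langle Z,\nu\rangle\le\ell+C\rho\theta_i\quad|K|\text{-a.e.},\qquad
\langle-Z,\tilde\nu\rangle\le\ell+C\rho\theta_i\quad|\tilde K|\text{-a.e.} \tag{9}
$$
By Lemma 4.1(2), $|\nu-n_i|$ and $|\tilde\nu-n_i|$ are at most $C\theta_i$ there.

For a unit vector $n$, let $\Phi_n(v)=\operatorname{dist}(v,[-\ell,\ell]\,n)^2$. This function is even and $C^1$. Its gradient is $2(v-\tau n)$, where $\tau$ is the projection of $\langle v,n\rangle$ onto $[-\ell,\ell]$. Thus $|\nabla\Phi_n(v)|\le2|v|$ and $\langle\nabla\Phi_n(v),n\rangle\le2(\langle v,n\rangle-\ell)_+$. It follows that, for every unit vector $\nu$,
$$
\langle\nabla\Phi_n(v),\nu\rangle\le2(\langle v,\nu\rangle-\ell)_++4|v|\,|\nu-n|. \tag{10}
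$$
Moreover, $(|v|-\ell)_+\le\sqrt{\Phi_n(v)}\le|v|$, and $\sqrt{\Phi_n(v)}$ is $\ell$-Lipschitz in $n$. Hence, for $|v|\le\rho$,
$$
|v|^2-2\ell\rho\le\Phi_n(v)\le|v|^2,\qquad|\Phi_n(v)-\Phi_{n'}(v)|\le2\ell\rho\,|n-n'|. \tag{11}
$$

*Part 1.* Apply the chain rule to $\Phi_{n_i}(Z)$ on a step with a boundary index. Use (10) with $(Z,\nu)$ and, by evenness, with $(-Z,\tilde\nu)$. Together with (6), (7) and (9), this shows that $\Phi_{n_i}(Z)$ increases by at most $C\rho^2\theta_i$ over the step. On any other step only the drift acts, and (6) gives the same bound for every $\Phi_n$.

Start at time $s$ with the normal of the first boundary index among the steps, or with any unit vector if there is none. Change the normal at the beginning of each later step with a boundary index. By (11), these changes cost at most $2\ell\rho\,\mathrm{Var}_\rho$ in total. Using (11) also at times $s$ and $t$, we obtain
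$$
\tfrac34\rho^2\le C\rho^2S_\rho[\mu](I)+2\ell\rho\,(1+\mathrm{Var}_\rho).
$$
Divide by $\rho^2$ and apply (8).

*Part 2.* As in Appendix B.3, we may work under $\mathbb P_{x_0}$ and restrict $\mu$ to a large ball. By Lemma A.2 and (4), the terms of the sum in $\Lambda_\rho$ then have uniformly bounded expectations. There are $O(\log(1/\rho))$ terms, and $n_*$ is almost surely finite. Markov's inequality gives tightness. $\square$

### B.6 Proof of Theorem 4.6

By Theorem 4.4, the reference pair $(X,K)$ is almost surely a Borel function of the input. So we may compute probabilities under $\mathbb Q$.

Fix $\varepsilon>0$. By Lemma 4.3, choose $\delta>0$ such that $\mathbb Q(\omega_\rho^{2\delta}[\mu]\ge c_2/2)\le\varepsilon/3$ for all small $\rho$. By Lemma 4.5(2), choose $A\ge1$ such that $\mathbb Q(\Lambda_\rho>A\log(1/\rho))\le\varepsilon/3$ for all dyadic $\rho\le\rho_*$. Fix an integer $n\ge2T/\delta$.

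Let $\rho_1$ be the smallest dyadic number that is at least $2Ac_2^{-1}\eta\log(1/\eta)$. Put $\rho_l=2^{l-1}\rho_1$ for $0\le l\le n$. For small $\eta$, we have $\eta\le\rho_1$, $\rho_n\le\rho_*$ and $\rho_n^2\le\delta$, and the first probability bound applies to every $\rho_l$.

Call $l\in\{1,\dots,n\}$ *bad* if $\omega_{\rho_l}^{2\delta}[\mu]\ge c_2/2$. By Markov's inequality, the probability that at least $n/2$ indices are bad is at most $2\varepsilon/3$. Therefore, with probability at least $1-\varepsilon$, fewer than $n/2$ indices are bad and
$$
\frac{\eta}{\rho_l}\Lambda_{\rho_l}\le\frac\eta{\rho_1}\Lambda_{\rho_1}\le\frac{c_2}2\qquad(1\le l\le n).
$$
This event does not involve the approximate solution.

On this event, suppose that some $\eta$-solution has $\sup|Z|\ge\rho_n$. Let $t_l$ be the first time that $|Z|=\rho_l$. At most $T/\delta\le n/2$ of the intervals $[t_{l-1},t_l]$ are longer than $\delta$. By Lemma 4.5(1), every remaining index is bad. This is a contradiction. Hence
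$$
\mathcal R_\eta\le\rho_n+\eta\le2^{n+2}Ac_2^{-1}\eta\log(1/\eta).
$$

Finally, $\mathcal R_\eta$ is nondecreasing in $\eta$. For each $c>0$, the set $\{\lim_{\eta\downarrow0}\mathcal R_\eta>c\}$ therefore has outer probability at most $\varepsilon$. Since $\varepsilon$ is arbitrary, $\mathcal R_\eta\to0$ almost surely. $\square$

### B.7 Proof of Corollary 5.1

For $i<j$, let $Q_{ij}(x)$ be the gauge of $A_j-A_i$ evaluated at $x_i-x_j$. These functions are convex and positively homogeneous, with a common Lipschitz constant $L$. We have $D_{\rm hard}=\{\min Q_{ij}>1\}$.

This set is stable under dilations by factors at least one. Any two configurations are joined by a path with pairwise distinct centers, because $d_0\ge2$. A large dilation of that path lies in $D_{\rm hard}$. So $D_{\rm hard}$ is connected.

Fix a boundary point $z$ and put $R=\min\{1,1/(4L)\}$. Call a pair *close* if $Q_{ij}(z)\le2$. The constraints for the other pairs hold throughout $B(z,R)$.

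Choose a representative in each connected component of the graph of close pairs, and let $c(i)$ be the representative for $i$. Define $v_i=z_i-z_{c(i)}$. Then $0<|v|\le C$ uniformly in $z$, and $v_i-v_j=z_i-z_j$ for every close pair.

Fix a close pair, a point $x\in B(z,R)$, and $p\in\partial Q_{ij}(x)$. The function $Q_{ij}$ is constant along the direction $z-v$, so $\langle p,v\rangle=\langle p,z\rangle$. Homogeneity gives $\langle p,x\rangle=Q_{ij}(x)$. Hence
$$
\langle p,v\rangle\ge Q_{ij}(x)-LR\ge1-2LR\ge\tfrac12 .
$$
Take the last coordinate axis along $v$, and let $P_{ij}=\partial Q_{ij}(B(z,R))$. Then $p_d\ge1/(2|v|)$ on $P_{ij}$, and $Q_{ij}(x)=\max_{p\in P_{ij}}\langle p,x\rangle$ on $B(z,R)$. On this ball,
$$
Q_{ij}(x)>1\iff x_d>-h_{ij}(x'),\qquad h_{ij}(u)=\sup_{p\in P_{ij}}\frac{\langle p',u\rangle-1}{p_d}.
$$
Each $h_{ij}$ is finite, convex and $2L|v|$-Lipschitz. Index the close pairs by $\alpha$ and $\beta$. The domain is then locally the strict epigraph of
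$$
\max_\alpha(-h_\alpha)=\underbrace{\max_\alpha\sum_{\beta\ne\alpha}h_\beta}_{g_1}-\underbrace{\sum_\beta h_\beta}_{g_2}.
$$
This proves Assumption 1 for $D_{\rm hard}$.

For the exterior of one convex body, place the origin in its interior and repeat the argument with its gauge and $v=z$. This gives $g_1=0$. $\square$

### B.8 Proofs of Corollaries 5.2 and 5.3

*Corollary 5.2.* By Lemma 2.1, the graphs bounding $D$ and $D_\lambda$ differ vertically by at most $M^2\lambda/2$. The normal to $D_\lambda$ at $y$ has the form (3), with $p_j=\nabla g_j^\lambda(y')\in\partial g_j(B(y',M\lambda))$. Also, $\nabla r_j^\lambda(y)\in\partial r_j(B(y,G\lambda))$. So $X^\lambda$ is a $C\lambda$-solution in $D$, and Theorem 4.6 applies. $\square$

*Corollary 5.3.* Write $w=\sqrt2W$, and let $\operatorname{osc}_\gamma(w)$ be its modulus of continuity on $[0,T]$. Let $k_*$ be the first index with $k\gamma\le T$ and $|x_k-X_{k\gamma}|>1$. If there is none, let $k_*=\lfloor T/\gamma\rfloor$.

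For $k<k_*$ and $t\in[k\gamma,(k+1)\gamma)$, define
$$
\tilde X_t=x_k,\qquad
\tilde b_t=-\nabla f(x_k)-\nabla r_1^\lambda(y_{k+1})+\nabla r_2^\lambda(x_k),\qquad
\frac{d\tilde K_t}{dt}=\frac{x_{k+1}-y_{k+1}}\gamma .
$$
Put $\tilde K_0=0$ and $\tilde X_{k_*\gamma}=x_{k_*}$. By the optimality condition for the proximal step, the integral equation holds exactly at grid times.

For both choices of $\mathcal C_k$, we have $x_k\in\mathcal C_k\subset\overline D$. Therefore, for $k<k_*$,
$$
|x_{k+1}-y_{k+1}|\le|y_{k+1}-x_k|\le h:=C\gamma\Big(1+\sup_{t\le T}|X_t|\Big)+\operatorname{osc}_\gamma(w).
$$
The error in the integral equation between grid times is at most $2h$. By Lemma 2.1, the terms of $\tilde b_t$ are gradients or subgradients at points within $h+G\lambda$ of $x_k$.

Suppose $x_{k+1}\ne y_{k+1}$, and note that $|x_{k+1}-x_k|\le2h$.

- If $\mathcal C_k=\overline D$, then $x_{k+1}\in\partial D$ and the direction of $x_{k+1}-y_{k+1}$ lies in $N(x_{k+1})$.
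- For the linearized set, $x_{k+1}\in\partial\mathcal C_k$, so it lies within $4Mh$ of $\partial D$. The direction is a positive multiple of $(p_k-p,1)$ for some $p\in\partial g_1(x_{k+1}')$.

In both cases, $\tilde X$ is an $\eta$-solution on $[0,k_*\gamma]$ with $\eta=C(h+\lambda)$, provided $\eta<R/4$. If also $\mathcal R_\eta\le1$, the error cannot exceed one at $k_*$. Then $k_*=\lfloor T/\gamma\rfloor$ and
$$
\max_{k\gamma\le T}|x_k-X_{k\gamma}|\le\mathcal R_\eta .
$$
Almost sure convergence follows from Theorem 4.6, since $h\to0$. Lévy's modulus of continuity gives $h=O_{\mathbb P}(\sqrt{\gamma\log(1/\gamma)})$. The rate now follows from Theorem 4.6 and the monotonicity of $\mathcal R_\eta$ in $\eta$. $\square$
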